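# Exact rates for free knot spline modeling of diffusion processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The drift of a diffusion type process with time-dependent covariates is estimated from $n$ independent paths, by maximum likelihood over tensor product splines of dimension $N$ with free knots. Stone and Huang (2003) bounded the stochastic part of the squared error by $N\log n/n$ and left open whether $N/n$ is attainable. We determine its exact minimax order. For their knot classes it is $N/n$ when the splines are linear or quadratic. For cubic and higher order splines, each knot contributes a further $n^{-1}\log\log(n/N)$, and the bound $N/n$ can fail for a fixed drift that satisfies all of their conditions. More generally, if at most $k<m$ knots of a spline of order $m$ may cluster, the iterated logarithm appears precisely when $2k\ge m+2$. The upper bound is a nonasymptotic oracle inequality. It requires no smoothness of the drift and replaces $N=o(n^{1/2})$ by $N\log N=o(n)$.

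*MSC:* primary 62G08; secondary 62M05, 41A15

*Keywords:* Drift coefficient; Free knot splines; Iterated logarithm; Local entropy; Minimax rate; Oracle inequality

## 1. Introduction

When many independent paths of a diffusion type process are recorded over a fixed period, its drift can be estimated by maximizing the likelihood over a sieve. Early results are due to Nguyen and Pham (1982) and McKeague (1986). Recent work, which uses fixed bases or kernels, includes Comte and Genon-Catalot (2020), Denis et al. (2021), Marie and Rosier (2023) and Y. Huang (2026).

Stone and Huang (2003), cited below as SH (2003), let the data choose the knots of a tensor product spline, following the general theory in Stone and Huang (2002). Let the splines have order $m_l$ and $J_l$ knots in coordinate $l$, and let $N=\prod_l(J_l+m_l)$. Their Theorem 2.3 shows that the estimate $\hat\eta$ of the drift $\eta$ satisfies
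$$\|\hat\eta-\eta\|_{L_2}^2=O_P\Big(\inf_\gamma\rho_{n\gamma}^2+\frac{N\log n}{n}\Big),\tag{1.1}$$
where $\rho_{n\gamma}$ is the uniform distance from $\eta$ to the splines with knots $\gamma$. The theorem assumes a bounded mesh ratio, $N=o(n^{1/2})$, and a rate of uniform approximation for $\eta$. The authors identify (1.1) without the logarithm as the desired result.

To our knowledge this question has not been settled. Counting knot configurations on a fine grid, as in the model selection theory of Barron et al. (1999), costs a logarithm per knot. For univariate Gaussian regression with essentially unrestricted knots, Shen et al. (2022) proved that this cost is necessary once the number of knots exceeds a constant, and that below this constant an iterated logarithm takes its place. Gao et al. (2020) found an iterated logarithm per knot for monotone step functions. These results do not decide the question, because the narrow bumps and short pieces behind their lower bounds are excluded by a bounded mesh ratio.

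We show that, for the knot classes of SH (2003), the correct replacement for $N\log n$ in (1.1) is
$$N+\sum_{l:\,m_l\ge4}J_l\log\log(16+n/N).$$
The free knot maximum likelihood estimate attains this order, and no estimate improves on it in the minimax sense. So the answer is positive for linear and quadratic splines and, in general, negative from cubic splines on. We obtain this as a special case of matching bounds for classes in which the size of the knot clusters and their separation are prescribed. The separation may be much smaller than the average knot spacing.

The use of local entropy to remove logarithms goes back to Le Cam (1973) and Birgé (1983). Gassiat and van Handel (2014) bounded the local entropy of another singular family, finite mixtures, with constants depending on the center of the ball. Our main technical result is a bound for free knot splines whose constants do not depend on the center. In the lower bound we use geometrically spaced scales in many separate blocks, as did Gao et al. (2020) and Shen et al. (2022). The new point there is that such scales can occur in the difference of two splines even when each spline has a bounded mesh ratio.

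Section 2 states the results. Section 3 develops the probabilistic tools and the entropy bounds, and Section 4 proves the theorems. Appendix A constructs the splines used in the lower bounds.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $L$, the spline orders, and the constants $M_0,\dots,M_4$ of Section 2.1. We write $a\asymp b$ for $cb\le a\le Cb$, $|A|$ for the Lebesgue measure of a set $A$, and $\mathrm{ind}(\cdot)$ for an indicator. Knots are counted with multiplicity, whether or not the spline is actually singular at them.

## 2. Statement of results

### 2.1. Setup

The model is that of SH (2003), with time and covariates rescaled to $[0,1]$:
$$dY(t)=\eta(U(t))\,dt+\sigma(t)\,dW(t),\qquad U(t)=(t,X(t)),\quad 0\le t\le1.$$
Here $W$ is a Wiener process, $\sigma$ is known and predictable, and $X$ is a predictable process of $L\ge0$ covariates, which may depend on the past of $Y$. A predictable $\{0,1\}$-valued process $Z$ indicates when the system is under observation. We suppose that $U(t)\in\mathcal U=[0,1]^{L+1}$ whenever $Z(t)=1$. The normalized log-likelihood of $n$ independent copies is
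$$\ell(g)=\frac1n\sum_i\int Z_i\frac{g(U_i)}{\sigma_i^2}\,dY_i-\frac1{2n}\sum_i\int Z_i\frac{g^2(U_i)}{\sigma_i^2}\,dt .$$
We keep the three assumptions of SH (2003), in which $M_0,\dots,M_4$ are positive constants.

**Assumption 2.1.** $\|\eta\|_\infty\le M_0$.

**Assumption 2.2.** $M_1\le\sigma^{-2}(t)\le M_2$ whenever $Z(t)=1$.

**Assumption 2.3.** $M_3|A|\le \mathrm E\int Z(t)\,\mathrm{ind}(U(t)\in A)\,dt\le M_4|A|$ for all Borel sets $A\subset\mathcal U$.

Errors are measured in the norm given by $\|f\|^2=\mathrm E\int Z\sigma^{-2}f^2(U)\,dt$. By the assumptions, $\|f\|\asymp\|f\|_{L_2}$.

### 2.2. Spline estimation: upper bounds

For $0\le l\le L$, fix an order $m_l\ge2$ and a cluster size $k_l$ with $1\le k_l\le m_l-1$. Let $J_l\ge1$ and $h_l>0$; both may depend on $n$. Let $\bar\Gamma_l$ consist of the knot sequences $\gamma_l$ such that
$$h_l\le\gamma_{l1}\le\dots\le\gamma_{lJ_l}\le1-h_l,\qquad \gamma_{l,j+k_l}-\gamma_{lj}\ge h_l\quad(1\le j\le J_l-k_l).\tag{2.1}$$
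Thus an open interval of length $h_l$ holds at most $k_l$ knots, and these may coincide. We assume that $\bar\Gamma=\prod_l\bar\Gamma_l$ is nonempty, so that $J_l\le k_l/h_l$.

For $\gamma\in\bar\Gamma$, let $\mathbb G_\gamma$ be the space of tensor product splines with orders $m_l$ and interior knots $\gamma_l$. Let $\bar\eta_\gamma$ be the element of $\mathbb G_\gamma$ closest to $\eta$ in $\|\cdot\|$. Set $N=\prod_l(J_l+m_l)$, $H=\prod_lh_l^{-1}$ and
$$D=N+\sum_lJ_l\log\Big(2+\frac1{J_lh_l}\Big)+\sum_{l:\,2k_l\ge m_l+2}J_l\log\log\Big(16+\frac nN\Big).\tag{2.2}$$

Let $\Gamma$ be a nonempty compact subset of $\bar\Gamma$, and put $\mathbb S_\Gamma=\bigcup_{\gamma\in\Gamma}\mathbb G_\gamma$. A *free knot spline estimate* is a maximizer $\hat\eta$ of $\ell$ over $\mathbb S_\Gamma$, where we use the continuous version of $\ell$ from Section 3.3. The estimate is neither truncated nor penalized.

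**Theorem 2.1.** *Suppose Assumptions 2.1–2.3 hold, and let $\varepsilon>0$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, $L$, the orders and $M_0,\dots,M_4$, with the following property. For all $n\ge1$ and $z\ge0$, outside an event of probability at most*
$$C_\varepsilon e^{-z}+C_\varepsilon H\exp\{-n/(C_\varepsilon H)\},$$
*a free knot spline estimate exists and every such estimate satisfies*
$$\|\hat\eta-\eta\|^2\le(1+\varepsilon)\inf_{\gamma\in\Gamma}\|\bar\eta_\gamma-\eta\|^2+C_\varepsilon\frac{D+z}{n}.\tag{2.3}$$

To compare this with SH (2003), put $\gamma_{lj}=0$ for $j\le0$ and $\gamma_{lj}=1$ for $j>J_l$. Their class, which we call the *mesh ratio class*, is defined by
$$\max_j(\gamma_{l,j+m_l-1}-\gamma_{lj})\le\bar M_l\min_j(\gamma_{l,j+m_l-1}-\gamma_{lj}),\qquad 0\le l\le L,$$
where $2-m_l\le j\le J_l$. These $J_l+m_l-1$ differences add up to $m_l-1$, so the largest is at least $1/(J_l+1)$. Hence the mesh ratio class is a compact subset of $\bar\Gamma$ with
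$$k_l=m_l-1,\qquad h_l=\frac1{\bar M_l(J_l+1)}.\tag{2.4}$$
The inequality $2k_l\ge m_l+2$ now reads $m_l\ge4$. For fixed $\bar M_l$, $H$ is of order $N$ and the first sum in (2.2) is $O(N)$. Theorem 2.1 therefore gives the following result.

**Corollary 2.1.** *Suppose Assumptions 2.1–2.3 hold, $\Gamma$ is a nonempty mesh ratio class with fixed $\bar M_l$, and $N\log N=o(n)$. Then*
$$\|\hat\eta-\eta\|_{L_2}^2=O_P\Big(\inf_{\gamma\in\Gamma}\|\bar\eta_\gamma-\eta\|^2+\frac Nn+\frac1n\sum_{l:\,m_l\ge4}J_l\log\log\Big(16+\frac nN\Big)\Big).$$

If $\hat\gamma$ denotes the knots of $\hat\eta$, the same bound holds for $\|\bar\eta_{\hat\gamma}-\eta\|^2$, the quantity in Theorem 2.3(iii) of SH (2003). Note also that $\|\bar\eta_\gamma-\eta\|\le C\rho_{n\gamma}$. So (1.1) holds without the logarithm whenever all orders are 2 or 3. It does so for arbitrary orders if $N/J_l\ge c\log\log n$ for every $l$ with $m_l\ge4$.

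### 2.3. Spline estimation: lower bounds

The lower bounds hold already for uncensored processes with external covariates.

**Condition 2.1.** $Z\equiv1$, and $(X,\sigma)$ is independent of $W$ and has a law that does not depend on $\eta$.

For example, Condition 2.1 and Assumptions 2.2 and 2.3 hold if $\sigma\equiv1$ and $X$ is constant in time and uniform on $[0,1]^L$.

**Theorem 2.2.** *Suppose Assumptions 2.2 and 2.3 and Condition 2.1 hold, $J_l\ge2m_l$ for all $l$, and $H\log H\le n$. Suppose also that either*

(a) *$\Gamma=\bar\Gamma$ and $h_l\le1/(2J_l+2)$ for all $l$; or*

(b) *$\Gamma$ is the mesh ratio class with fixed $\bar M_l\ge3$, and $k_l,h_l$ are given by (2.4).*

*Then every estimate $\tilde\eta$ satisfies*
$$\sup_{\eta\in\mathbb S_\Gamma,\ \|\eta\|_\infty\le M_0}P_\eta\big(\|\tilde\eta-\eta\|^2\ge cD/n\big)\ge\tfrac14 .$$
*In case (b), $c$ may also depend on the $\bar M_l$.*

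The approximation term in (2.3) vanishes for $\eta\in\mathbb S_\Gamma$. Thus $D/n$ is the exact minimax rate in probability for these classes when $H\log H=o(n)$.

In Theorem 2.2 the unfavorable drift changes with $n$, whereas (1.1) concerns a fixed drift. The next result closes this gap.

**Theorem 2.3.** *Suppose Assumptions 2.2 and 2.3 and Condition 2.1 hold. Let $\Gamma$ be the mesh ratio class with fixed $\bar M_l\ge3$, $m_0\ge4$, $J_0=\lceil n^\alpha\rceil$ for some $0<\alpha<1/2$, and $J_1,\dots,J_L$ fixed. Choose $\beta\in(1/2,1]$ with $\alpha(1+2\beta)<1$.*

*For every sequence of estimates $\tilde\eta_n$ there is a function $\eta$ of $t$ alone, bounded by $M_0$ and Hölder continuous with exponent $\beta$, such that for infinitely many $n$,*
$$\inf_{\gamma\in\Gamma}\rho_{n\gamma}\le\frac1n\qquad\text{and}\qquad P_\eta\Big(\|\tilde\eta_n-\eta\|^2\ge c\,\frac{N\log\log n}{n}\Big)\ge\frac15 .$$

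Here $N$ is of order $n^\alpha$, and $\rho_{n\gamma}=O(N^{-\beta})$ uniformly over any mesh ratio class with fixed bounds. All hypotheses of Theorem 2.3 of SH (2003) are therefore met. They do not imply the bound $O_P(\inf_\gamma\rho_{n\gamma}^2+N/n)$, for $\hat\eta$ or for any other estimate.

**Remark.** The threshold can be understood as follows. The difference of two splines has up to $2k$ knots in a cluster, and a B-spline of order $m$ needs $m+1$ knots. If $2k\le m$, the difference contains no narrow bump. If $2k=m+1$ it may contain one, but once one of the two splines is fixed, the norm of the bump essentially determines its width. If $2k\ge m+2$, a spare knot lets the width range over logarithmically many scales at constant norm. For cubic splines, then, allowing pairs of knots to coalesce does not affect the rate, while allowing triples can.

## 3. Preliminary lemmas

Assumptions 2.1–2.3 are in force in this section, and we write $\mathbb S=\mathbb S_{\bar\Gamma}$.

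### 3.1. B-splines

We use the following facts; see DeVore and Lorentz (1993, Chapter 5) and, for the dual functions, Schumaker (1981, Theorem 4.41). Take knots $t_j$ on a compact interval, with the endpoints repeated $m$ times and all multiplicities at most $m$. The B-splines $B_j$ of order $m$ are nonnegative and sum to one. They have supports $I_j=[t_j,t_{j+m}]$ and integrals $|I_j|/m$. There are functions $\lambda_j$ supported on $I_j$ with $|\lambda_j|\le C/|I_j|$ and $\int\lambda_iB_j=\mathrm{ind}(i=j)$, where $C$ depends only on $m$. Consequently, for $f=\sum_ja_jB_j$,
$$|a_j|\le C\|f\|_\infty,\qquad |a_j|^2|I_j|\le C\int_{I_j}|f|^2,\qquad \sum_j|a_j|^2|I_j|\asymp\|f\|_{L_2}^2.\tag{3.1}$$
These inequalities also hold for coefficients in a Hilbert space and, using products of the $\lambda_j$, for tensor products.

Let $B_{\gamma j}$ and $\lambda_{\gamma j}$ be the tensor product basis of $\mathbb G_\gamma$ and its dual functions. Then $\Pi_\gamma f=\sum_j(\int f\lambda_{\gamma j})B_{\gamma j}$ is a linear projection onto $\mathbb G_\gamma$, and
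$$\|\Pi_\gamma f\|\le C\|f\|,\qquad\|\Pi_\gamma f\|_\infty\le C\|f\|_\infty.\tag{3.2}$$

A univariate B-spline is the difference of two divided differences of the form $[t_1,\dots,t_m](\cdot-x)_+^{m-1}$, taken at its last $m$ and its first $m$ knots. Such a divided difference equals $P(\sum\xi_it_i>x)$, where $\xi$ is uniform on the simplex, and $\sum\xi_it_i$ has density at most $(m-1)/(t_m-t_1)$ (Curry and Schoenberg, 1966). Under (2.1), $m_l$ consecutive knots either span at least $h_l$ or all lie at one endpoint. In the latter case the divided difference is constant on $(0,1)$. With $\zeta(\gamma,\gamma')=\max_{l,j}|\gamma_{lj}-\gamma'_{lj}|/h_l$ and $\zeta(u,u')=\max_l|u_l-u'_l|/h_l$, it follows that
$$|B_{\gamma j}(u)-B_{\gamma'j}(u')|\le C\{\zeta(\gamma,\gamma')+\zeta(u,u')\}.\tag{3.3}$$

For continuous $f$ on $\mathcal U$, define
$$\|f\|_*^2=\int_{\mathcal U}\ \sup_{u':\,\zeta(u,u')\le1}f^2(u')\,du .$$
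Then $\|f\|\le C\|f\|_*$ and $\|f\|_\infty\le H^{1/2}\|f\|_*$. For $0<\delta\le1$, let $\mathcal R_\delta$ be a partition of $\mathcal U$ into congruent boxes whose $l$th side has length in $[\delta h_l/2,\delta h_l]$.

**Lemma 3.1.** *Let $g=\sum a_jB_{\gamma j}$ and $g'=\sum a_jB_{\gamma'j}$, where $\gamma,\gamma'\in\bar\Gamma$ and $\zeta(\gamma,\gamma')\le\delta\le1$. Then*
$$\|g\|_*\le C\|g\|,\qquad\|g-g'\|_*\le C\delta\|g\|,\qquad\|g-g'\|_\infty\le C\delta\|g\|_\infty,$$
*and $\sum_{R\in\mathcal R_\delta}|R|(\sup_Rg-\inf_Rg)^2\le C\delta^2\|g\|^2$.*

**Proof.** Enlarge the support $I_j$ of $B_{\gamma j}$ by $2h_l$ on both sides in each coordinate $l$, and call the result $I_j^+$. By (2.1), $|I_j^+|\le C|I_j|$ and each point lies in at most $C$ of these sets. So, by (3.1), the function $F(u)=\sum_j|a_j|\,\mathrm{ind}(u\in I_j^+)$ satisfies $\|F\|_{L_2}\le C\|g\|$ and $\|F\|_\infty\le C\|g\|_\infty$.

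If $\zeta(u,u')\le1$, then $|g(u')|\le F(u)$ and, by (3.3), $|g(u')-g'(u')|\le C\delta F(u)$. Likewise, the oscillation of $g$ over the box containing $u$ is at most $C\delta F(u)$. All four bounds follow. □

Set $D_0=N+\sum_lJ_l\log\{2+1/(J_lh_l)\}$.

**Lemma 3.2.** *Let $0<\epsilon\le1$. The set $\mathbb B=\{g\in\mathbb S:\|g\|\le1\}$ can be partitioned into at most $(2/\epsilon)^{CD_0}$ sets of $\|\cdot\|_*$-diameter at most $\epsilon$. The same holds for $\{g\in\mathbb S:\|g\|_\infty\le1\}$ with the norm $\|\cdot\|_\infty$.*

**Proof.** Classify $\gamma\in\bar\Gamma$ by the nondecreasing integer sequences $(\lfloor\gamma_{lj}/(\delta h_l)\rfloor)_j$. The number of classes is at most
$$\prod_l\binom{\lfloor1/(\delta h_l)\rfloor+J_l}{J_l}\le\prod_l\Big\{e\Big(1+\frac1{\delta J_lh_l}\Big)\Big\}^{J_l}.$$
Choose a representative $\gamma'$ of each class. By Lemma 3.1, each function in question is within $C\delta$, in the relevant norm, of the ball of radius $C$ in some $\mathbb G_{\gamma'}$. That ball is covered by $(C/\delta)^N$ balls of radius $\delta$. Take $\delta=c\epsilon$. □

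### 3.2. Theoretical and empirical norms

Define random measures on $\mathcal U$ by $\mu^{(i)}(f)=\int Z_i\sigma_i^{-2}f(U_i)\,dt$. Each has total mass at most $M_2$. Let $\mu$ be their common mean and $\mu_n$ their average, so that $\|f\|^2=\mu(f^2)$. Set
$$\|f\|_n^2=\mu_n(f^2),\qquad G_n=\mu_n-\mu,\qquad W_n(f)=\frac1n\sum_i\int Z_i\frac{f(U_i)}{\sigma_i}\,dW_i .$$
Let $\Omega_\delta$ be the event that $|G_n(R)|\le\delta\mu(R)$ for all $R\in\mathcal R_\delta$. The next lemma is a free knot counterpart of the norm equivalence in J.Z. Huang (2003).

**Lemma 3.3.** *For $0<\delta\le1$ there is a constant $C_\delta$ such that $P(\Omega_\delta^c)\le C_\delta H\exp\{-n/(C_\delta H)\}$. On $\Omega_\delta$, we have $\|f\|_n\le C\|f\|_*$ for all continuous $f$, and $|G_n(g^2)|\le C\delta\|g\|^2$ for all $g\in\mathbb S$. Here $C$ does not depend on $\delta$.*

**Proof.** The variable $\mu^{(i)}(R)$ lies in $[0,M_2]$ and has variance at most $M_2\mu(R)$. Bernstein's inequality gives
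$$P\{|G_n(R)|>\delta\mu(R)\}\le2\exp\{-cn\delta^2\mu(R)\}.$$
There are at most $(2/\delta)^{L+1}H$ boxes, and each has $\mu(R)\ge c\delta^{L+1}/H$. This proves the probability bound.

On $\Omega_\delta$ we have $\|f\|_n^2\le2\sum_R\mu(R)\sup_Rf^2\le C\|f\|_*^2$. For $g\in\mathbb S$, let $\tilde g$ be constant on each box and equal to $g$ at its center. By Lemma 3.1, $\|g-\tilde g\|_n+\|g-\tilde g\|\le C\delta\|g\|$. Also $|\,\|\tilde g\|_n-\|\tilde g\|\,|\le\delta\|\tilde g\|$. Hence $|\,\|g\|_n-\|g\|\,|\le C\delta\|g\|$, which gives the last assertion. □

**Lemma 3.4.** *Let $V$ be $W_n$ or $G_n$, let $f$ be bounded, and let $z>0$.*

(i) *If $b\ge\|f\|$, then $P\big(|V(f)|>Cb\sqrt{z/n},\ \|f\|_n\le b\big)\le2e^{-z}$.*

(ii) *$P\big(|V(f)|>C\|f\|\sqrt{z/n}+C\|f\|_\infty z/n\big)\le3e^{-z}$.*

**Proof.** The variable $nW_n(f)$ is the terminal value of a continuous martingale with quadratic variation $n\|f\|_n^2$. So for real $\lambda$,
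$$\mathrm E\exp\{\lambda nW_n(f)-\lambda^2n\|f\|_n^2/2\}\le1.$$
For $G_n$ we follow Bercu and Touati (2008) in using the inequality $e^{y-y^2/2}\le1+y+y^2/2$. With $\xi_i=\mu^{(i)}(f)$, it yields
$$\mathrm E\exp\Big\{\lambda nG_n(f)-\frac{\lambda^2}2\sum_i(\xi_i^2+\mathrm E\xi_i^2)\Big\}\le1.$$
By the Cauchy–Schwarz inequality, the sum is at most $M_2n(\|f\|_n^2+\|f\|^2)$. In both cases (i) follows from Markov's inequality on optimizing $\lambda$.

Bernstein's inequality for the variables $\mu^{(i)}(f^2)$ shows that $\|f\|_n^2\le2\|f\|^2+C\|f\|_\infty^2z/n$ with probability at least $1-e^{-z}$. Together with (i), this proves (ii). □

### 3.3. Chaining argument

We need a simple form of chaining with two distances; see Talagrand (2005) for the general theory.

**Lemma 3.5.** *Let $T$ have diameter at most one in each of two pseudometrics $d_1,d_2$, and let $A\ge1$. Suppose that, for every $0<\epsilon\le1$, $T$ can be partitioned into at most $(2/\epsilon)^A$ sets of diameter at most $\epsilon$ in both. Let $(V_t)_{t\in T}$ be almost surely continuous for $d_1+d_2$. Let $a_1,a_2\ge0$, and let $\Omega$ be an event such that*
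$$P\big(|V_s-V_t|>a_2d_2(s,t)\sqrt z+a_1d_1(s,t)z;\ \Omega\big)\le6e^{-z},\qquad s,t\in T,\ z>0.$$
*Then, for $t_0\in T$ and $z\ge0$,*
$$P\Big(\sup_t|V_t-V_{t_0}|>Ca_2\sqrt{A+z}+Ca_1(A+z);\ \Omega\Big)\le Ce^{-z}.$$

**Proof.** For $i\ge1$, let $\pi_i(t)$ be a fixed representative of the set containing $t$ in the partition for $\epsilon=2^{-i}$. Let $\pi_0(t)=t_0$. There are at most $e^{3iA}$ pairs $(\pi_i(t),\pi_{i-1}(t))$, and both distances within a pair are at most $3\cdot2^{-i}$.

Apply the hypothesis to each pair, with $4iA+z$ in place of $z$. The exceptional probabilities add up to at most $Ce^{-z}$. The bounds on the increments, summed over $i$, are at most $Ca_2\sqrt{A+z}+Ca_1(A+z)$. By continuity, $V_{\pi_i(t)}\to V_t$ for every $t$. □

By Lemma 3.4(i), $W_n$ has sub-Gaussian increments for $\|\cdot\|_\infty$. By Lemma 3.2, bounded subsets of $\mathbb S$ have a finite entropy integral. Dudley's theorem (Ledoux and Talagrand, 1991, Chapter 11) therefore provides a version of $W_n$ that is continuous on $(\mathbb S,\|\cdot\|_\infty)$. We use this version, and the corresponding version of $\ell$.

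Almost surely, $W_n$ is linear on every $\mathbb G_\gamma$. Indeed, linearity holds for a countable dense set of knots and coefficients, and it extends by (3.3). By (3.1) and (3.3), the sets $\{g\in\mathbb S_\Gamma:\|g\|\le r\}$ are compact for $\|\cdot\|_\infty$.

### 3.4. Local entropy

The next two lemmas concern univariate splines with values in a Hilbert space $(\mathbb H,|\cdot|)$. Their constants depend only on the order $m$. Pointwise inequalities are understood almost everywhere. The first lemma treats the critical case $2k=m+1$. It says that, among the bumps obtained by perturbing a given spline, a narrow one cannot be much taller than a wide one.

**Lemma 3.6.** *Let $m=2k-1$. There is a constant $K\ge1$ for which the following holds. Let $g_0,g_1,g_2$ be $\mathbb H$-valued splines of order $m$ on $\mathbb R$ with $k$ knots each, and let $0$ be a knot of $g_0$. For $i=1,2$, let $B_i$ be the B-spline whose $m+1$ knots are those of $g_0$ and $g_i$ together, and let $s_i>0$ be the length of its support. Suppose $a_1,a_2\in\mathbb H$ satisfy*
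$$|g_i-g_0-a_iB_i|\le|a_i|/K\quad\text{on }[-2s_i,2s_i].$$
*If $s_2\ge2s_1$, then $|a_1|\le C|a_2|$.*

**Proof.** Rescale so that $s_1=1$ and $s_2=s\ge2$. Let $Q_i$ be the monic polynomial of degree $k$ whose roots are the knots of $g_i$. The distribution $g_i^{(m)}$ is a combination of derivatives of point masses at the knots, of orders less than their multiplicities. It therefore annihilates all polynomial multiples of $Q_i$.

For $i=1,2$, let $T_i$ be the functional on polynomials defined by $(-1)^m(g_i-g_0)^{(m)}$. For every polynomial $q$,
$$T_i(Q_0Q_iq)=0,\qquad T_1(Q_1Q_2q)=T_2(Q_1Q_2q).\tag{3.4}$$
Fix a smooth function $\chi$ that equals one near $[-1,1]$ and is supported in $(-2,2)$. Then
$$T_i(x^j)=\int(g_i-g_0)(x)\,\{x^j\chi(x/s_i)\}^{(m)}\,dx.$$
Since $B_i$ is supported in $[-s_i,s_i]$ and has integral $s_i/m$, the hypothesis gives
$$\big|T_i(x^j)-(m-1)!\,s_ia_i\,\mathrm{ind}(j=m)\big|\le CK^{-1}|a_i|\,s_i^{\,j-m+1},\qquad0\le j\le m.\tag{3.5}$$

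Write $|q|_1$ for the sum of the absolute values of the coefficients of $q$, and $\operatorname{rem}q$ for its remainder modulo $Q_0$. The roots of $Q_0$ and $Q_1$ lie in $[-1,1]$. Hence $|Q_1|_1\le C$, and $|\operatorname{rem}q|_1\le C|q|_1$ when $\deg q\le m$.

Now take $q=Q_2-Q_0$, which has degree less than $k$. The roots of $Q_0$ span at most $1\le s/2$. So $Q_2$ has a root $v\in[-s,s]$ at distance at least $s/4$ from all of them. Then
$$(s/4)^k\le|Q_0(v)|=|q(v)|\le|q|_1s^{k-1},$$
so that $|q|_1\ge cs$.

The coefficient of $x^{k-1}$ in $\operatorname{rem}x^i$ is zero for $i<k-1$, one for $i=k-1$, and bounded for $i\le2k-2$. Thus the coefficients of $x^{k-1}$ in $\operatorname{rem}(x^jq)$, $0\le j<k$, arise from the coefficients of $q$ through a triangular matrix with unit diagonal and bounded entries. This matrix has a bounded inverse. We can therefore choose $j<k$ such that the coefficient of $x^{k-1}$ in
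$$R_1=\operatorname{rem}(x^jQ_2)=\operatorname{rem}(x^jq)$$
has absolute value at least $c|q|_1$. Put $R_2=\operatorname{rem}(x^jQ_1)$. Then $|R_1|_1\le C|q|_1$ and $|R_2|_1\le C$. By (3.4),
$$T_1(Q_1R_1)=T_1(Q_1Q_2x^j)=T_2(Q_1Q_2x^j)=T_2(Q_2R_2).$$

Both $Q_1R_1$ and $Q_2R_2$ have degree at most $m$. By (3.5), for $K$ large enough,
$$|T_1(Q_1R_1)|\ge(c-C/K)|q|_1|a_1|\ge cs|a_1|.$$
The roots of $Q_2$ lie in $[-s,s]$, so the coefficient of $x^i$ in $Q_2R_2$ is at most $Cs^{m-i}$ in absolute value. Hence (3.5) gives $|T_2(Q_2R_2)|\le Cs|a_2|$. The two estimates prove the lemma. □

Call an $\mathbb H$-valued spline of order $m$ on $[0,1]$ *admissible* if it is given with a sequence of $J$ knots satisfying (2.1), the index $l$ being dropped.

**Lemma 3.7.** *Let $g_0$ be admissible, $r>0$ and $0<\epsilon\le1$. There is a family $\mathcal E$ of subsets of $[0,1]$, each a union of at most $2J$ intervals, with*
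$$\log\#\mathcal E\le CJ\Big\{\log\frac2\epsilon+\log\Big(2+\frac1{Jh}\Big)+\mathrm{ind}(2k\ge m+2)\log\log\Big(16+\frac{\|g_0\|_{L_2}^2}{r^2}\Big)\Big\}$$
*and the following property. For every admissible $g$ with $\|g-g_0\|_{L_2}\le r$, some $E\in\mathcal E$ contains all knots of $g$ and $g_0$ and satisfies $\int_E|g-g_0|^2\le C\epsilon^2r^2$.*

**Proof.** Write $f=g-g_0$. We will construct a finite family $\mathcal W$ of bounded functions $w\ge1/h$ on $[0,1]$, with a common bound $\int w\le A$. The family will not depend on $g$. For each $g$ there will be $w\in\mathcal W$ and functions $\Phi,\Psi\ge0$ such that
$$|f(x)|^2\le C\Psi(x)+Cw(x)\int_{x-h}^{x+h}\Phi,\qquad\int\Phi\le Cr^2,\qquad\int\Psi\le\epsilon^2r^2.\tag{3.6}$$

Granting this, for each $w$ cut $[0,1]$ into $\lceil A/\epsilon^2\rceil$ intervals, on each of which $\int w\le\epsilon^2$. Their lengths are at most $h$. For each of the $2J$ knots $t$ of $g$ and $g_0$, select an interval containing $t$, and let $E$ be the union of the selected intervals. The intervals $[t-2h,t+2h]$ have bounded overlap by (2.1), so
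$$\int_E|f|^2\le C\epsilon^2r^2+C\epsilon^2\sum_t\int_{t-2h}^{t+2h}\Phi\le C\epsilon^2r^2.$$
Counting unordered selections with repetition gives
$$\#\mathcal E\le\#\mathcal W\cdot\big\{e\big(1+A/(2J\epsilon^2)\big)\big\}^{2J}.\tag{3.7}$$
It remains to construct $\mathcal W$.

*Case 1: $2k\ge m+2$.* Let $\varphi$ be a spline on $[x-\omega,x+\omega]$ with at most $k$ interior knots. Every B-spline for this interval has an endpoint among its knots. So those whose support contains $x$ have support of length at least $\omega$, and (3.1) gives
$$|\varphi(x)|^2\le\frac C\omega\int_{x-\omega}^{x+\omega}|\varphi|^2.\tag{3.8}$$

Extend $g$, $g_0$ and $f$ to $[-h,1+h]$ by their end polynomials. The end pieces have length at least $h$, so this multiplies their $L_2$ norms by at most $C$. Let $\omega(x)$ be the smaller of $h/2$ and the distance from $x$ to the knots of $g_0$. Apply (3.8) to $f$ with $\omega=\omega(x)$, and to $g$ and $g_0$ with $\omega=h/2$. With $\theta=r^2/(r^2+\|g_0\|_{L_2}^2)$, we obtain (3.6) for
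$$\Psi=0,\qquad\Phi=|f|^2+\theta(|g|^2+|g_0|^2),\qquad w(x)=\min\{1/\omega(x),\,1/(\theta h)\}.$$
This single weight satisfies $\int w\le2/h+2J\{1+\log(1/\theta)\}$, and (3.7) gives the asserted bound.

*Case 2: $2k\le m+1$.* Merge the two knot sequences, reducing any multiplicity above $m$ to $m$. Expand $f=\sum a_jB_j$ in the resulting B-splines, and put $\Phi(x)=\sum|a_j|^2\,\mathrm{ind}(x\in I_j)$. By (3.1), $\int\Phi\le Cr^2$. Call a term *short* if $|I_j|\le h/4$, and let $f_1$ be the sum of the other terms. Since the B-splines are nonnegative and sum to one,
$$|f_1(x)|^2\le\frac4h\int_{x-h/4}^{x+h/4}\Phi.\tag{3.9}$$

A short support cannot reach $0$ or $1$. It contains $m+1$ knots, of which at most $k$ come from each sequence. So short terms occur only when $2k=m+1$, and then they have exactly $k$ knots from each sequence. By (2.1), all other knots and both endpoints are at distance at least $3h/4$ from such a support.

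Let $t_1,\dots,t_J$ be the knots of $g_0$. Give a short term the *label* $i$ if $i$ is the least index with $t_i\in I_j$. Short terms have disjoint supports and distinct labels, and $f=f_1+a_jB_j$ on $[t_i-h/2,t_i+h/2]$. With $K$ from Lemma 3.6, call the term a *spike* if
$$|a_j|>K\sup_{|x-t_i|\le h/2}|f_1(x)|.$$
By (3.9), a short term that is not a spike satisfies $|a_j|^2\le Ch^{-1}\int_{x-h}^{x+h}\Phi$ for $x\in I_j$.

Define the *level* of a spike as $\lfloor J|a_j|^2|I_j|/(\epsilon r)^2\rfloor$. Let $\Psi(x)$ be the sum of $|a_j|^2\,\mathrm{ind}(x\in I_j)$ over the spikes of level zero. There are at most $J$ of them, so $\int\Psi\le\epsilon^2r^2$.

Now compare two spikes, arising from two choices of $g$, with the same label $i$ and the same level $v\ge1$. Denote their coefficients by $a,a'$ and their support lengths by $s,s'$, and suppose $s'\ge2s$. Restrict the three splines to $[t_i-h/2,t_i+h/2]$ and extend them to $\mathbb R$ by their end polynomials. Lemma 3.6, centered at $t_i$, gives $|a|\le C|a'|$. Equality of the levels gives $|a'|^2s'\le2|a|^2s$. Hence $s'\le Cs$.

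Let $s(i,v)$ be the supremum, over all $g$, of the support lengths of spikes with label $i$ and level $v$; put $s(i,v)=h$ if there are none. We have shown that every such spike has $c\,s(i,v)\le|I_j|\le s(i,v)$. Therefore
$$|a_j|^2\le\frac{C}{s(i,v)}\int_{x-h}^{x+h}\Phi,\qquad x\in I_j.$$

For a given $g$, let $v_i$ be the level of its spike with label $i$, or zero if there is no such spike. The preceding bounds give (3.6) with
$$w(x)=\frac1h+\sum_{i:\,v_i\ge1}\frac{\mathrm{ind}\{|x-t_i|\le s(i,v_i)\}}{s(i,v_i)},\qquad\int w\le\frac1h+2J.$$
This weight depends on $g$ only through $(v_1,\dots,v_J)$. By (3.1), $\sum v_i\le CJ/\epsilon^2$, so there are at most $(C/\epsilon^2)^J$ such vectors. Now (3.7) completes the proof. □

**Lemma 3.8.** *Let $g_0\in\mathbb S$, $r>0$ and $0<\epsilon\le1$. The set $\{g\in\mathbb S:\|g-g_0\|\le r\}$ can be partitioned into at most $(2/\epsilon)^{CD_1}$ sets of $\|\cdot\|$-diameter at most $\epsilon r$, where*
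$$D_1=D_0+\sum_{l:\,2k_l\ge m_l+2}J_l\log\log(16+\|g_0\|^2/r^2).$$

**Proof.** For each $l$, regard $g$ and $g_0$ as admissible splines in $u_l$ with values in the $L_2$ space of the other variables. Apply Lemma 3.7 with radius $Cr$ to obtain a family $\mathcal E_l$ and a set $E_l\in\mathcal E_l$. Put
$$\tilde f(u)=(g-g_0)(u)\prod_l\mathrm{ind}(u_l\notin E_l).$$
Then $\|g-g_0-\tilde f\|\le C\epsilon r$ and $\|\tilde f\|\le r$.

The complement of $E_l$ consists of at most $2J_l+1$ intervals, none of which contains a knot. So $\tilde f$ lies in a space of piecewise polynomials determined by $(E_0,\dots,E_L)$, of dimension at most $\prod_lm_l(2J_l+1)\le CN$. The ball of radius $r$ in that space is covered by $(3/\epsilon)^{CN}$ balls of radius $\epsilon r$. Multiply this number by $\prod_l\#\mathcal E_l$ and replace $\epsilon$ by $c\epsilon$. □

## 4. Proofs of the main results

### 4.1. Proof of Theorem 2.1

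Set $\nu(g)=W_n(g)-\frac12G_n((g-\eta)^2)$. Then
$$\ell(g)=\nu(g)-\tfrac12\|g-\eta\|^2+\tfrac12\|\eta\|_n^2.\tag{4.1}$$
By compactness, $\rho=\inf_{g\in\mathbb S_\Gamma}\|g-\eta\|$ is attained at some $g^*\in\mathbb G_{\gamma^*}$ with $\gamma^*\in\Gamma$. By (3.2), there is a constant $M_5$ such that all the functions $\Pi_\gamma\eta$ belong to
$$\mathbb T=\{b\in\mathbb S:\|b\|_\infty\le M_5\}.$$
Put $b_0=\Pi_{\gamma^*}\eta$ and $\kappa^2=(D+z)/n$, and fix $0<\delta\le1$. Constants without a subscript will not depend on $\delta$.

We first control $\nu$ on $\mathbb T$. For $i\ge0$, let $\mathbb T_i=\{b\in\mathbb T:\|b-b_0\|\le2^i\kappa\}$. Equip this set with
$$d_2(b,b')=\frac{\|b-b'\|}{2^{i+1}\kappa},\qquad d_1(b,b')=\frac{\|b-b'\|_\infty}{2M_5}.$$
We have $\|b_0\|^2/(2^i\kappa)^2\le Cn/N$. So the common refinement of the partitions in Lemmas 3.2 and 3.8 satisfies the entropy condition of Lemma 3.5 with $A=CD$. Moreover,
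$$\nu(b)-\nu(b')=W_n(b-b')-\tfrac12G_n\big((b-b')(b+b'-2\eta)\big).$$
Thus Lemma 3.4(ii) gives the increment condition with $a_2=C2^i\kappa/\sqrt n$ and $a_1=C/n$.

Apply Lemma 3.5 with $z+i$ in place of $z$, and sum the exceptional probabilities over $i$. Outside an event of probability at most $Ce^{-z}$,
$$\sup_{b\in\mathbb T_i}|\nu(b)-\nu(b_0)|\le C2^i(1+i)\kappa^2\quad\text{for all }i\ge0.$$
Given $b$, take the least $i$ with $b\in\mathbb T_i$. Since $C2^i(1+i)\le\delta4^{i-1}+C_\delta$, we obtain
$$|\nu(b)-\nu(b_0)|\le\delta\|b-b_0\|^2+C_\delta\kappa^2,\qquad b\in\mathbb T.\tag{4.2}$$

Next consider the processes $W_n(f)$ and $G_n(f(b-\eta))$, indexed by $(f,b)\in\mathbb B\times\mathbb T$. Use the distance $\|f-f'\|_*+\|b-b'\|_\infty$. By Lemmas 3.1 and 3.3, on $\Omega_\delta$ both the theoretical and the empirical norms of $f-f'$ and of
$$f(b-\eta)-f'(b'-\eta)=(f-f')(b-\eta)+f'(b-b')$$
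are at most $C$ times this distance. By Lemmas 3.2 and 3.4(i), Lemma 3.5 applies with $A=CD$, $a_1=0$, $a_2=C/\sqrt n$ and $t_0=(0,b_0)$. Using homogeneity in $f$, we find that on $\Omega_\delta$, outside an event of probability at most $Ce^{-z}$,
$$|W_n(f)|+|G_n(f(b-\eta))|\le C\kappa\|f\|,\qquad f\in\mathbb S,\ b\in\mathbb T.\tag{4.3}$$

Suppose that $\Omega_\delta$ occurs and that (4.2) and (4.3) hold. Given $\gamma\in\Gamma$ and $g\in\mathbb G_\gamma$, write $g=b+f$ with $b=\Pi_\gamma\eta$ and $f=\Pi_\gamma(g-\eta)$. By (3.2), $\|f\|$ and $\|b-\eta\|$ are at most $C\|g-\eta\|$. In particular, $\|b_0-\eta\|\le C\rho$. Hence also $\|b-b_0\|\le C\|g-\eta\|$. Now
$$\nu(g)=\nu(b)+W_n(f)-G_n(f(b-\eta))-\tfrac12G_n(f^2).$$
By (4.2), (4.3) and Lemma 3.3,
$$|\nu(g)-\nu(b_0)|\le C\delta\|g-\eta\|^2+C_\delta\kappa^2,\qquad g\in\mathbb S_\Gamma.\tag{4.4}$$

For small $\delta$, (4.1) and (4.4) show that $\ell(g)\to-\infty$ as $\|g\|\to\infty$ in $\mathbb S_\Gamma$. A maximizer therefore exists, by continuity and compactness. Any maximizer satisfies $\ell(\hat\eta)\ge\ell(g^*)$, and so
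$$(1-C\delta)\|\hat\eta-\eta\|^2\le(1+C\delta)\rho^2+C_\delta\kappa^2.$$
Taking $\delta$ small in terms of $\varepsilon$ gives (2.3). Lemma 3.3 supplies the bound on $P(\Omega_\delta^c)$. □

### 4.2. Proof of Theorem 2.2

We use the standard reduction to Fano's inequality (Tsybakov, 2009, Chapter 2). Let $d_H$ denote Hamming distance.

**Lemma 4.1.** *Suppose Condition 2.1 holds. For integers $S\ge256$ and $q\ge1$ there is a set $\Theta\subset\{1,\dots,S\}^q$ with the following property. Let $a>0$, and let bounded functions $\eta_\theta$ satisfy*
$$a\,d_H(\theta,\theta')\le\|\eta_\theta-\eta_{\theta'}\|^2\le\frac{q\log S}{8n},\qquad\theta,\theta'\in\Theta.$$
*Then, for every estimate $\tilde\eta$, the average over $\Theta$ of $P_{\eta_\theta}(\|\tilde\eta-\eta_\theta\|^2\ge aq/8)$ is at least $1/4$.*

**Proof.** A Hamming ball of radius $q/2$ has at most $2^qS^{q/2}$ points. So a maximal $q/2$-separated set $\Theta$ has at least $(\sqrt S/2)^q\ge S^{q/4}\ge4$ points.

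Condition on $(X,\sigma)$ and apply the Cameron–Martin formula. The Kullback–Leibler divergence between the laws of the sample under $\eta_\theta$ and $\eta_{\theta'}$ is $n\|\eta_\theta-\eta_{\theta'}\|^2/2\le\frac14\log\#\Theta$. By Fano's inequality, every rule for identifying $\theta$ has average error probability at least
$$1-\frac14-\frac{\log2}{\log\#\Theta}\ge\frac14.$$
The rule that picks the $\eta_\theta$ nearest to $\tilde\eta$ is correct whenever $\|\tilde\eta-\eta_\theta\|^2<aq/8$. □

We next describe knot sequences that are available in both cases of the theorem. Fix a coordinate and drop its index. Put $\bar J=\lceil J/k\rceil$ and $\Delta=1/(\bar J+1)$. A *grid* is a sequence $0=x_0<x_1<\dots<x_{\bar J+1}=1$ with gaps in $[0.9\Delta,1.1\Delta]$. Its *cells* are the intervals $[x_i,x_i+\Delta/10]$, $1\le i\le\bar J$. A knot sequence is *regular* if, for some grid, it has $k$ knots in each of the first $\bar J-1$ cells and its remaining knots in the last cell.

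For a regular sequence,
$$0.8\Delta\le\gamma_{j+k}-\gamma_j\le2.2\Delta,\qquad1-k\le j\le J.$$
Since $\Delta\ge1/(J+1)$, a configuration that is regular in every coordinate belongs to $\Gamma$ in both cases (a) and (b). Below, functions of one coordinate are regarded as functions on $\mathcal U$, and regular knots are used in the other coordinates.

**Lemma 4.2.** *Suppose Assumptions 2.2 and 2.3 and Condition 2.1 hold, and let $2k\ge m+2$. There is a constant $R_0\ge16$ for which the following holds. Take a grid and $q\ge1$ disjoint pairs $\{x_i,x_{i+1}\}$ with $1\le i\le\bar J-2$. Let $\lambda>0$ satisfy $R=n\lambda^2/J\ge R_0$. Then there is a finite set $\mathcal F$ of splines of order $m$ such that:*

(i) *each $f\in\mathcal F$ is bounded by $C\lambda$ and has Lipschitz constant at most $C\lambda J$;*

(ii) *each $f\in\mathcal F$ has $k$ knots in the cell of each chosen point, and no other knots;*

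(iii) *for every bounded $\eta_0$ and every estimate $\tilde\eta$, the average over $f\in\mathcal F$ of*
$$P_{\eta_0+f}\big(\|\tilde\eta-\eta_0-f\|^2\ge cqn^{-1}\log\log R\big)$$
*is at least $1/4$.*

**Proof.** Let $\epsilon^2=c_1R^{-1}\log\log R$, where $c_1\le1$ will be chosen. Denote the $j$th pair by $y_j<y_j'$, and put $b_j=10(y_j'-y_j)/\Delta\in[9,11]$. With the splines of Lemma A.1, define
$$f_\theta(x)=\lambda\sum_{j=1}^q\phi_{b_j,\theta_j}\big(10(x-y_j)/\Delta\big),\qquad\theta\in\{1,\dots,S\}^q.$$
The summands have disjoint supports. So (i) and (ii) hold, and
$$\|f_\theta-f_{\theta'}\|^2\asymp\lambda^2\Delta\epsilon^2d_H(\theta,\theta')\asymp c_1n^{-1}(\log\log R)\,d_H(\theta,\theta').$$
For large $R_0$ we have $S\ge c\log R\ge256$ and $\log S\ge\frac12\log\log R$. Take $c_1$ small enough for Lemma 4.1 to apply to the functions $\eta_0+f_\theta$, and set $\mathcal F=\{f_\theta:\theta\in\Theta\}$. □

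The quantity $D$ is a sum of boundedly many terms, so it suffices to prove the lower bound for each term separately.

*The term $N$.* Take $\gamma$ regular in every coordinate. The supports of the $B_{\gamma j}$ then have volume of order $1/N$. Let $S=256$, $q=N$ and $\eta_\theta=\lambda\sum_j\theta_jB_{\gamma j}$, with $\lambda^2=c_1N/n$. By (3.1), $\|\eta_\theta-\eta_{\theta'}\|^2\asymp c_1d_H(\theta,\theta')/n$. Since $N\le CH\le Cn$, a small $c_1$ ensures both $\|\eta_\theta\|_\infty\le M_0$ and the hypothesis of Lemma 4.1. This gives the bound $cN/n$.

*The term $J\log\{2+1/(Jh)\}$.* Put $S=\lfloor1/(2Jh)\rfloor$. In case (b), or if $S<256$, the term is at most a constant times $N$. Otherwise let $q=\lfloor J/(m+1)\rfloor$.

There are at least $1/(2h)$ multiples of $h$ in $[h,1-h]$. Form $qS$ disjoint blocks of $m+1$ consecutive multiples, and denote their B-splines by $B_{ij}$, $i\le q$, $j\le S$. Any $J$ distinct multiples in $[h,1-h]$ satisfy (2.1). Hence $\eta_\theta=\lambda\sum_iB_{i\theta_i}$ belongs to $\mathbb S_\Gamma$, and
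$$\|\eta_\theta-\eta_{\theta'}\|^2\asymp\lambda^2h\,d_H(\theta,\theta').$$
Take $\lambda^2=c_1(\log S)/(nh)$. This is at most $c_1$, because $H\log H\le n$. For small $c_1$, Lemma 4.1 gives the bound $cJ(\log S)/n$.

*The term $J\log\log(16+n/N)$.* Apply Lemma 4.2 with $\eta_0=0$ and $q=\lfloor(\bar J-1)/2\rfloor$. Since $J\ge2m$, we have $q\ge cJ$. Take for $\lambda$ a constant so small that the members of $\mathcal F$ are bounded by $M_0$. Their knots can be completed to regular sequences, so they belong to $\mathbb S_\Gamma$.

If $R\ge R_0$, then $\log\log R\ge c\log\log(16+n/N)$, and the bound follows. If $R<R_0$, then $n/N$ is bounded and the term is at most $CN$. □

### 4.3. Proof of Theorem 2.3

We work in the time coordinate, where $k=m-1$ and $2k\ge m+2$. Put $n_0=1$. We construct recursively integers $n_1<n_2<\cdots$ and finite sets of splines $\mathcal F_1,\mathcal F_2,\dots$.

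At stage $i$, let $F\subset(0,1)$ be the finite set of all knots of members of $\mathcal F_1,\dots,\mathcal F_{i-1}$. Write $J=\lceil n_i^\alpha\rceil$. For large $n_i$ there is a grid with $F\subset\{x_1,\dots,x_{\bar J-1}\}$. To obtain one, give $y\in F$ the index $\lfloor y/\Delta\rfloor$, and space the other points equally between consecutive points of $F\cup\{0,1\}$.

Choose $q\ge\bar J/3$ disjoint pairs that avoid $F$. Let $\mathcal F_i$ be given by Lemma 4.2 with $n=n_i$ and $\lambda=2^{-i}J^{-\beta}$. Here $R=4^{-i}n_iJ^{-1-2\beta}$. Since $\alpha(1+2\beta)<1$, we can take $n_i$ so large that
$$R\ge R_0,\qquad\log\log R\ge\tfrac12\log\log n_i,\qquad\max_{f\in\mathcal F_i}\|f\|_\infty\le2^{-i}\min(M_0,1/n_{i-1}).$$

Consider any function $\eta=\sum_if_i$ with $f_i\in\mathcal F_i$. It is bounded by $M_0$. By Lemma 4.2(i), the Hölder seminorm of $f_i$ with exponent $\beta$ is at most $C\lambda J^\beta=C2^{-i}$. So $\eta$ is Hölder continuous with this exponent.

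Knots from different stages are distinct. Hence $f_1+\dots+f_i$ has all its knots in the first $\bar J-1$ cells of the $i$th grid, with at most $k$ in each. It therefore belongs to $\mathbb S_\Gamma$ when $n=n_i$, and
$$\inf_{\gamma\in\Gamma}\rho_{n_i\gamma}\le\sum_{j>i}\|f_j\|_\infty\le1/n_i.$$

Finally, draw the $f_i$ independently and uniformly from the sets $\mathcal F_i$. Let $\pi_i(\eta)$ be the probability in the statement of the theorem at $n=n_i$. Since $J_1,\dots,J_L$ are fixed, $q\ge cN$, where $c$ may depend on them. Conditioning on all $f_j$ with $j\ne i$ and using Lemma 4.2(iii), we get $\mathrm E\,\pi_i(\eta)\ge1/4$. By Fatou's lemma, $\mathrm E\limsup_i\pi_i(\eta)\ge1/4$. So some realization $\eta$ has $\pi_i(\eta)\ge1/5$ for infinitely many $i$. □

## Appendix A. Splines whose differences have many scales

**Lemma A.1.** *Let $k\le m-1$ and $2k\ge m+2$. For every sufficiently small $\epsilon>0$ there is an integer $S\ge c\log(1/\epsilon)$ with the following property. For each $b\in[9,11]$ there are splines $\phi_{b,1},\dots,\phi_{b,S}$ of order $m$ on $\mathbb R$, supported in $[0,b]$, such that:*

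(i) *each has $k$ knots in $[0,1]$, a $k$-fold knot at $b$, and no other knots;*

(ii) *each is bounded by $C$ and has Lipschitz constant at most $C$;*

(iii) *$c\epsilon\le\|\phi_{b,i}-\phi_{b,j}\|_{L_2}\le C\epsilon$ for $i\ne j$.*

*All constants depend only on $m$.*

**Proof.** Let $Q$ be a monic polynomial of degree $m+1$ with real roots, not all equal. Write $M_Q(x)$ for the divided difference of $(\cdot-x)_+^{m-1}$ at these roots. This is the B-spline with these knots divided by the length of its support, so $\int M_Q=1/m$. At a simple root $a$, the coefficient of $(a-x)_+^{m-1}$ in $M_Q$ is $1/Q'(a)$.

Put $p=m+1-k$, so that $2\le p\le k-1$. Let $d=K_1\epsilon^{1/k}$, where $K_1\ge1$ will be chosen. Set $a_i=id$ for $1\le i\le p$, and $Q_0(y)=\prod_i(y-a_i)$. For $s\in[2pd,1]$, let $T$ be the polynomial of degree less than $p$ with
$$T(a_i)=-\epsilon\sqrt s\,\frac{(a_i-b)^k}{(a_i-s)^{k-p}},\qquad1\le i\le p.$$
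Then $|T(a_i)|\le11^k\epsilon d^{p-k}=(11/K_1)^kd^p$. By Lagrange's formula, $|T|\le CK_1^{-k}d^p$ on $[0,(p+1)d]$.

At the points $(i+\frac12)d$, $0\le i\le p$, the values of $Q_0$ alternate in sign and are at least $(d/2)^p$ in absolute value. Fix $K_1$ so large that $Q_0+T$ has the same signs there. Then $Q_0+T$ has $p$ real roots in $(d/2,(p+\frac12)d)$. Hence
$$Q_1(y)=\{Q_0(y)+T(y)\}(y-s)^{k-p}$$
is monic of degree $k$, has all its roots in $(0,s]$, and satisfies $Q_1(a_i)=-\epsilon\sqrt s\,(a_i-b)^k\ne0$. Define
$$\psi_s=\epsilon\sqrt s\,M_{Q_0Q_1},\qquad\phi_s=M_{Q_0(y)(y-b)^k}+\psi_s.$$
The coefficient of $(a_i-x)_+^{m-1}$ in $\phi_s$ is
$$\frac1{Q_0'(a_i)}\Big\{\frac1{(a_i-b)^k}+\frac{\epsilon\sqrt s}{Q_1(a_i)}\Big\}=0.$$
So the only knots of $\phi_s$ are the roots of $Q_1$ and the $k$-fold knot $b$. Both summands are supported in $[0,b]$. This proves (i).

For (ii) we use the representation of B-splines that precedes (3.3). Any $m$ consecutive knots of the first summand span at least $8$, so that summand and its Lipschitz constant are bounded. The support of $\psi_s$ lies in $[0,s]$ and has length at least $s/2$. Therefore
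$$0\le\psi_s\le2\epsilon/\sqrt s,\qquad\int\psi_s=\epsilon\sqrt s/m.\tag{A.1}$$
The first $m$ knots of $\psi_s$ include $a_1$ and $a_2$, and its last $m$ knots include $a_p$ and $s$. Both sets span at least $d$. So the Lipschitz constant of $\psi_s$ is at most $C\epsilon s^{-1/2}d^{-1}$. Since $s\ge d$ and $\epsilon\le d^k\le d^3$, (ii) follows.

For (iii), (A.1) gives $\|\psi_s\|_{L_2}^2\le2\epsilon^2/m$, which yields the upper bound. If $s'\ge16m^2s$, it also gives
$$\int_0^s(\psi_s-\psi_{s'})\ge\epsilon\sqrt s\,\Big(\frac1m-2\sqrt{s/s'}\Big)\ge\frac{\epsilon\sqrt s}{2m}.$$
By the Cauchy–Schwarz inequality, $\|\phi_s-\phi_{s'}\|_{L_2}\ge\epsilon/(2m)$.

Let the $\phi_{b,i}$ be the functions $\phi_s$ as $s$ runs through the powers of $(16m^2)^{-1}$ in $[2pd,1]$. Their number does not depend on $b$ and is at least $c\log(1/\epsilon)$ for small $\epsilon$. □
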